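\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tZ}{\tilde Z}
\DeclareMathOperator{\rk}{rk}

\title{Info-Clustering and Feature Selection\\ on Unlabeled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed number of networks on the same $N$ nodes are observed, each after its own random relabeling. The edge values are i.i.d.\ across node pairs and dependent across networks. We determine the joint entropy up to $o(N\log N)$ for every finite-alphabet edge law, sparse or dense, with total correlation $O(\log N/N)$. It is the expected minimum of a code length in which every node chooses its own partition of the networks. If the information densities also have second moments $o(\log^2N/N)$, the formula becomes the Dilworth truncation used in info-clustering, at threshold $2\log N/(N-1)$. Two networks can then be matched at almost all nodes if they share a cluster slightly above this threshold, and at almost none if they share no cluster slightly below it. Under the same conditions, the cluster of a target network carries, to leading order, all the information about the target, even when the features are dependent.
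\end{abstract}

\section{Introduction}

Learning from several sources of data usually presumes that we know which records belong together. This fails when the sources are anonymized separately. For relational data, such as several social or biological networks on one population, each network is then known only up to a relabeling of its nodes. Two questions arise: how much do the unlabeled networks say about one another, and which of them can be matched?

For labeled data, the info-clustering paradigm~\cite{cluster} groups random variables by their multivariate mutual information (MMI)~\cite{mmi}. Chan, Al-Bashabsheh, Zhou and Liu~\cite{duality} proved that, for independent features, the features clustered with a target at threshold $\gamma$ are those that maximize the mutual information with the target minus $\gamma$ per feature. In their work $\gamma$ is a free parameter and the penalty is a relaxation of a size constraint. For dependent features they showed that this equivalence can fail, so the relevance of the target's cluster remained an intuition.

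The matching question has its own literature. For databases, where a permutation moves whole rows, the threshold for two sources is given by mutual information~\cite{sge}. Wang and Hu~\cite{wanghu} recently showed that the MMI governs the case of several sources. Networks are harder because a permutation acts on both ends of an edge, and the sharp results that we know concern particular models. For two Gaussian or Erd\H{o}s--R\'enyi networks, see~\cite{wxy,dingdu,du}. Closest to our formula is the work of Du~\cite{du}, who bounds the posterior normalizer of two Erd\H{o}s--R\'enyi graphs from below by a penalized densest-subgraph problem. He uses the tightness of that bound as a heuristic and proves his recovery theorem by other means. For more networks, Vassaux and Massouli\'e~\cite{vm} found the threshold for equicorrelated Gaussian weights; further results are in~\cite{ah1,ah2,eg}. As noted in~\cite{vm}, the cycle decompositions used for two sparse graphs are unavailable for three or more.

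In this work, we determine the joint entropy of a fixed number of unlabeled networks on $N$ nodes up to $o(N\log N)$ (Theorem~\ref{thm:entropy}). The finite-alphabet edge law is arbitrary, provided that its total correlation is $O(\log N/N)$. This is the scale at which the dependence competes with the entropy of the labels. The answer is a clustering problem in which every node chooses a partition of the networks. It also gives the uncertainty left in any part of the true matching.

When the information densities are stable in the sense of \eqref{eq:stable} below, nothing is gained by letting different nodes choose different partitions. The info-clusters then determine which pairs of networks can be matched (Theorem~\ref{thm:align}). For independent features, the relaxed objective of~\cite{duality} gives the mutual information between the unlabeled target and the unlabeled features. For dependent features, the target's cluster is a sufficient set of features to leading order (Corollary~\ref{cor:feature}).

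We remark that the proof of Theorem~\ref{thm:entropy} does not count cycles of permutations. It shows that unlabeled data can be compressed further only if a further part of the true matching is cheap to describe from the data. The borrowed tools are the pinning argument~\cite{montanari,ckpz}, the coloring of a dependency graph~\cite{janson}, and an increment argument as in the regularity lemma~\cite{tao}. Outside the stable case we obtain entropies and impossibility results, but we do not construct a matching algorithm.

\section{Motivation}

Suppose that every pair of nodes carries two independent uniform signs $X_1,X_2$ as features, and the target
\begin{align}
Y=X_1X_2W,\qquad (\EE W)^2=c\log N/N, \label{eq:eg1}
\end{align}
where $W$ is an independent sign. Logarithms are natural. Any two of the three networks are independent, while the mutual information $I(Y\wedge X_1,X_2)$ is about $c\log N/(2N)$.

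To compress the unlabeled networks, one may describe how the features in a set $B$ are matched to the target, and then encode the matched networks jointly. This costs about $|B|N\log N$ and saves $\binom N2I(Y\wedge X_B)$. The net saving per pair of nodes is
\begin{align}
I(Y\wedge X_B)-\gamma|B|,\qquad\text{where}\quad\gamma:=\frac{2\log N}{N-1}. \label{eq:gamma}
\end{align}
This is the objective of~\cite{duality}, with the penalty now fixed by the size of the population. For \eqref{eq:eg1} the code saves something when $c>8$. We will see that no code does better to leading order, and that $c=8$ is also the threshold for matching.

One choice for all nodes is not always enough. Let two networks be copies of the same graph,
\begin{align}
Z_1=Z_2\sim\operatorname{Bernoulli}(c/N). \label{eq:eg2}
\end{align}
Matching a node costs about $\log N$, and each edge with both ends matched saves about $\log N$. Matching all nodes pays only if $c>2$, whereas matching the giant component pays as soon as $c>1$. A general formula must therefore let the choice vary from node to node and depend on the data.

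\section{Formulation}

\subsection{Info-clustering}

Let $Z_V=(Z_i\mid i\in V)$ have law $P$ on a finite product alphabet, where $m:=|V|$ is fixed. The law and the alphabets may depend on $N$. Let $\Pi(V)$ be the set of partitions of $V$, and write $\cP\preceq\cQ$ if $\cP$ refines $\cQ$. Let $P_C$ be the marginal on $C\subseteq V$, and put
\begin{align*}
P_\cP:=\prod_{C\in\cP}P_C,\qquad \imath_\cP:=\log\frac{P}{P_\cP},\qquad \rk(\cP):=m-|\cP|.
\end{align*}
A marginal evaluated at a longer vector reads only its own coordinates.

Following~\cite{mmi,cluster}, define $h_\gamma[\cP]:=\sum_{C\in\cP}(H(Z_C)-\gamma)$ and
\begin{align}
I(Z_B)&:=\min_{\cP\in\Pi(B):|\cP|>1}\frac{D(P_B\|P_\cP)}{|\cP|-1},\label{eq:mmi}\\
\hat h_\gamma(B)&:=\min_{\cP\in\Pi(B)}h_\gamma[\cP],\label{eq:dt}
\end{align}
with $\hat h_\gamma(\emptyset)=0$. These are the MMI and the Dilworth truncation. The clusters at threshold $\gamma$ are the maximal sets $B$ with $|B|>1$ and $I(Z_B)>\gamma$. Hence distinct $i,j\in V$ share a cluster precisely at the thresholds below
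\begin{align*}
\gamma_{ij}:=\max_{B\supseteq\{i,j\}}I(Z_B).
\end{align*}
The optimal partitions for $\hat h_\gamma(V)$, as $\gamma$ varies, form the principal lattice of partitions~\cite{narayanan}. The clusters are the non-singleton blocks of the finest optimal partition~\cite{cluster}. From now on, $\gamma$ has the value in \eqref{eq:gamma}.

\subsection{Unlabeled networks}

Let $E$ be the set of unordered pairs from $[N]:=\{1,\dots,N\}$, and let $Z=(Z_V(e)\mid e\in E)$ be i.i.d.\ with law $P$. Let $\pi=(\pi_i\mid i\in V)$ be independent uniform permutations of $[N]$, independent of $Z$. We call $\pi_i(v)$ the position of node $v$ in network $i$. The observation is $\tZ_V$, where
\begin{align*}
\tZ_i(\pi_i(e)):=Z_i(e).
\end{align*}
Our standing assumption is that, for a constant $c_0$,
\begin{align}
\Delta:=\sum_{i\in V}H(Z_i)-H(Z_V)\le c_0\frac{\log N}{N}.\label{eq:scale}
\end{align}

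\begin{Definition}
A \emph{pattern} $\bP=(\cP_v\mid v\in[N])$ assigns a partition of $V$ to every node. Patterns are ordered node by node, and $\rk(\bP):=\sum_v\rk(\cP_v)$. For $e=uv$, let $\cP_e$ be the coarsest common refinement of $\cP_u$ and $\cP_v$. The \emph{length} of $\bP$ is
\begin{align}
\ell(\bP):=\underbrace{\sum_{e\in E}-\log P_{\cP_e}(Z_V(e))}_{=:\ \ell_0(\bP)}+\rk(\bP)\log N.\label{eq:len}
\end{align}
Its set of \emph{links} is $G_\bP:=\{(\pi_i(v)\mid i\in C): v\in[N],\ C\in\cP_v\}$.
\end{Definition}

A link says that certain positions belong to one node, without naming the node. A \emph{random pattern} may have any joint distribution with $(Z,\pi)$.

\section{The Entropy Formula}

\begin{Theorem}\label{thm:entropy}
Under \eqref{eq:scale}, every random pattern $\bP$ satisfies
\begin{align}
H(\tZ_V,G_\bP)=\EE\min_{\bQ\succeq\bP}\ell(\bQ)+o(N\log N).\label{eq:main}
\end{align}
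The bound on the error depends only on $N$, $m$ and $c_0$. In particular, taking every $\cP_v$ to be the partition into singletons,
\begin{align}
H(\tZ_V)=\EE\min_{\bQ}\ell(\bQ)+o(N\log N).\label{eq:main0}
\end{align}
\end{Theorem}

In other words, \emph{describing part of the true matching and encoding the matched entries jointly is optimal to leading order.}

Call a random pattern $\bQ$ \emph{near-optimal} if $\EE\ell(\bQ)\le H(\tZ_V)+o(N\log N)$. Subtracting \eqref{eq:main0} from \eqref{eq:main} identifies the parts of the matching that the data reveal.

\begin{Corollary}\label{cor:links}
Under \eqref{eq:scale}, $H(G_\bP|\tZ_V)=o(N\log N)$ iff $\bP\preceq\bQ$ for some near-optimal $\bQ$.
\end{Corollary}

As an illustration, consider $m$ sparse graphs in which a pair is an edge of exactly the graphs in $S\ne\emptyset$ with probability $\lambda_S/N$, for arbitrary constants $\lambda_S\ge0$. Let $\Gamma_\bQ$ be obtained from the disjoint union of the graphs by identifying linked positions and merging parallel edges. A block $C$ contributes $\log N+O(1)$ to $\ell_0$ if $Z_C(e)\neq0$, and $O(1/N)$ otherwise. Thus
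\begin{align*}
\frac{H(\tZ_V)}{\log N}=mN+\EE\min_\bQ\big[\#\text{edges}(\Gamma_\bQ)-\#\text{vertices}(\Gamma_\bQ)\big]+o(N).
\end{align*}
For $m=2$ it is optimal to link the nodes outside the tree components of the intersection graph. Put $c=\lambda_{\{1,2\}}$ and let $x$ be the least root of $x=e^{-c(1-x)}$. The expected number of tree components is $(x-cx^2/2+o(1))N$~\cite{er}, so
\begin{align*}
I(\tZ_1\wedge\tZ_2)=\Big[\frac c2(1-x^2)-(1-x)+o(1)\Big]N\log N.
\end{align*}
This covers \eqref{eq:eg2}.

The main step towards the theorem is the following.

\begin{Proposition}\label{pro:round}
Assume \eqref{eq:scale}, and let $\delta>0$ and $N\ge N_0(m,c_0,\delta)$. For every random pattern $\bP$ there is a random pattern $\bQ\succeq\bP$ with
\begin{align}
H(G_\bQ|\tZ_V,G_\bP)&\le\delta N\log N,\label{eq:r1}\\
H(\tZ_V,G_\bP)&\ge\EE[\ell_0(\bQ)+\rk(\bP)\log N]-\delta N\log N.\label{eq:r2}
\end{align}
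\end{Proposition}
\begin{proof}
See Appendices~\ref{sec:lemmas} and~\ref{sec:round}.
\end{proof}

Note that \eqref{eq:r2} contains the rank of $\bP$ rather than that of $\bQ$. Iteration removes this discrepancy. Throughout, to ``encode'' means to apply Gibbs' inequality $H(X|Y)\le\EE[-\log q(X|Y)]$, which holds whenever $q\geq 0$ and $\sum_xq(x|y)\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
For the upper bound, let $\bQ$ attain the minimum. For each position in each network, record the index sets of the links of $\bP$ and $\bQ$ that contain it. This costs $O(N)$. For each link of $\bQ$, record its other positions given its first. This costs $\rk(\bQ)\log N$ in total and determines $G_\bQ$ and $G_\bP$. Two distinct links of $\bQ$ with index sets $B$ and $C$ specify one entry of $\tZ_i$ for each $i\in B\cap C$. These groups partition the entries of $\tZ_V$, and encoding each group by $P_{B\cap C}$ costs $\ell_0(\bQ)$. Hence $H(\tZ_V,G_\bP)\le\EE\ell(\bQ)+O(N)$.

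For the lower bound, fix an integer $k$. Apply Proposition~\ref{pro:round} repeatedly with $\delta=k^{-2}$ to obtain $\bP=\bP^0\preceq\dots\preceq\bP^k$. Ranks lie in $[0,mN]$, so some $j<k$ has $\EE[\rk(\bP^{j+1})-\rk(\bP^j)]\le mN/k$. By \eqref{eq:r1} and then \eqref{eq:r2},
\begin{align*}
H(\tZ_V,G_\bP)\ge H(\tZ_V,G_{\bP^j})-j\delta N\log N
\ge\EE\ell(\bP^{j+1})-\frac{m+1}{k}N\log N.
\end{align*}
Since $\bP^{j+1}\succeq\bP$ and $k$ is arbitrary, the proof is complete.
\end{proof}

\section{The Duality}

Call the edge law \emph{stable} if \eqref{eq:scale} holds and
\begin{align}
\EE\,\imath_*(Z_V)^2=o(\log^2N/N),\qquad\text{where}\quad\imath_*:=\max_{\cP\in\Pi(V)}|\imath_\cP|.\label{eq:stable}
\end{align}
Stability passes to subsets of $V$, because their information densities are differences of two functions $\imath_\cP$. A sufficient condition is
\begin{align}
\chi^2\Big(P\,\Big\|\prod_{i\in V}P_i\Big)=O(\log N/N).\label{eq:chi}
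\end{align}
Indeed, $\chi^2$ bounds $\Delta$ and does not increase under marginalization, and the inequality $x\log^2x\le(x-1)^2$ bounds the second moment of each $\log(P_C/\prod_{i\in C}P_i)$. Example \eqref{eq:eg1} is stable and example \eqref{eq:eg2} is not.

A \emph{decoder} for $(i,j)$ sees all of $\tZ_V$ and assigns to each position in network $i$ a list of positions in network $j$. It \emph{matches} node $v$ if the list of $\pi_i(v)$ contains $\pi_j(v)$.

\begin{Theorem}\label{thm:align}
Let the edge law be stable, and fix $\epsilon>0$ and distinct $i,j\in V$.
\begin{enumerate}
\item $H(\tZ_V)=\binom N2[\hat h_\gamma(V)+m\gamma]+o(N\log N)$.
\item If $\gamma_{ij}\ge(1+\epsilon)\gamma$, some decoder with lists of size one matches $N-o(N)$ nodes in expectation.
\item If $\gamma_{ij}\le(1-\epsilon)\gamma$, every decoder with lists of size $N^{o(1)}$ matches $o(N)$ nodes in expectation.
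\end{enumerate}
\end{Theorem}

That is, away from the critical values, \emph{the info-clusters are the groups of networks that can be matched.} In \eqref{eq:eg1}, every $\gamma_{ij}$ equals $I(Y\wedge X_1,X_2)/2$, which gives the threshold $c=8$.

Parts 2 and 3 also hold for real-valued laws satisfying \eqref{eq:chi}. Entrywise quantization preserves \eqref{eq:chi}. For each $N$, it can be made so fine that all MMIs change by at most $N^{-2}$ and a given decoder agrees with a function of the quantized data with probability at least $1-1/N$. For Gaussian weights with arbitrary correlations $\rho_{kl}=O(\sqrt{\log N/N})$, expanding the log-determinant gives
\begin{align*}
\gamma_{ij}=\max_{B\supseteq\{i,j\}}\ \min_{\cP\in\Pi(B):|\cP|>1}\frac{\sum_{\{k,l\}\text{ separated by }\cP}\rho_{kl}^2}{2(|\cP|-1)}+o(\gamma).
\end{align*}
Equal correlations give $\rho^2=8\log N/(mN)$, which is the threshold of~\cite{vm}. In that special case, \cite{vm} also proves exact recovery.

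For the proof, draw $\pi'$ from the posterior of $\pi$, independently of $\pi$ given $\tZ_V$, and put $\sigma_i:=(\pi'_i)^{-1}\pi_i$. The \emph{overlap pattern} $\bK$ puts $i$ and $j$ in one block of $\cK_v$ iff $\sigma_i(v)=\sigma_j(v)$.

\begin{Proposition}\label{pro:overlap}
For a stable edge law, $\bK$ is near-optimal.
\end{Proposition}
\begin{proof}
See Appendix~\ref{sec:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
There are $e^{O(N)}$ patterns. Symmetrization and the sub-Gaussian maximal inequality~\cite{blm} give
\begin{align*}
\EE\max_\bQ\Big|\sum_{e\in E}\big[\imath_{\cQ_e}(Z_V(e))-D(P\|P_{\cQ_e})\big]\Big|
=O\Big(\sqrt{N|E|\,\EE\imath_*^2}\Big)=o(N\log N).
\end{align*}
So every random pattern has $\EE\ell_0(\bQ)=\EE\sum_eh_0[\cQ_e]+o(N\log N)$. Subadditivity of entropy gives $h_0[\cQ_{uv}]\ge\frac12(h_0[\cQ_u]+h_0[\cQ_v])$. Since $\log N=\frac{N-1}2\gamma$,
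\begin{align*}
\EE\ell(\bQ)\ge\frac{N-1}{2}\,\EE\sum_v\big(h_\gamma[\cQ_v]+m\gamma\big)-o(N\log N),
\end{align*}
with equality when all nodes use the same fixed partition. Part~1 follows from \eqref{eq:main0}. It also follows that, for any near-optimal $\bQ$,
\begin{align}
\EE\big|\{v:h_\gamma[\cQ_v]\ge\hat h_\gamma(V)+\epsilon\gamma\}\big|=o(N).\label{eq:few}
\end{align}

For part 2, take $B\supseteq\{i,j\}$ with $I(Z_B)\ge(1+\epsilon)\gamma$. A partition that separates $i$ and $j$ has $k\ge2$ blocks meeting $B$. By data processing and \eqref{eq:mmi}, merging them lowers $h_\gamma$ by at least $(k-1)(I(Z_B)-\gamma)\ge\epsilon\gamma$. By Proposition~\ref{pro:overlap} and \eqref{eq:few}, $\bK$ separates $i$ and $j$ at $o(N)$ nodes in expectation. The decoder $\pi'_j(\pi'_i)^{-1}$ matches all other nodes.

For part 3, we may take the decoder to be deterministic, with list size $k=N^{o(1)}$. Let $\cP_v$ have $\{i,j\}$ as its only non-singleton block if $v$ is matched, and only singletons otherwise. Then $H(G_\bP|\tZ_V)\le N\log(k+1)$, so Corollary~\ref{cor:links} gives a near-optimal $\bQ\succeq\bP$. At a matched node, $\cQ_v$ has a block $B\supseteq\{i,j\}$, and $I(Z_B)\le(1-\epsilon)\gamma$. Splitting $B$ by a minimizer of \eqref{eq:mmi} lowers $h_\gamma$ by at least $\epsilon\gamma$. Now apply \eqref{eq:few}.
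\end{proof}

We return to feature selection. As in~\cite{duality}, let $V=\{0\}\cup U$, with target $Y=Z_0$ and features $X_i=Z_i$ for $i\in U$.

\begin{Corollary}\label{cor:feature}
Under \eqref{eq:scale}, the following hold up to $o(N\log N)$.
\begin{enumerate}
\item If the features are independent and $\jmath_B:=\log\frac{P_{\{0\}\cup B}}{P_0P_B}$, then
\begin{align*}
I(\tilde Y\wedge\tilde X_U)=\EE\max_{B_1,\dots,B_N\subseteq U}\Big[\sum_{uv\in E}\jmath_{B_u\cap B_v}(Z_V(uv))-\sum_v|B_v|\log N\Big].
\end{align*}
If the law is also stable, this equals $\binom N2\max_{B\subseteq U}[I(Y\wedge X_B)-\gamma|B|]$.
\item If the law is stable and $\{0\}\cup B$ is a block of an optimal partition for $\hat h_\gamma(V)$, then $I(\tilde Y\wedge\tilde X_U)=I(\tilde Y\wedge\tilde X_B)$. Here the features may be dependent.
\end{enumerate}
\end{Corollary}
\begin{proof}
For independent features, $I(\tilde Y\wedge\tilde X_U)=|E|\sum_iH(Z_i)-H(\tZ_V)$. If $\{0\}\cup B$ is the block of $0$ in $\cP$, then $\log(P_\cP/\prod_iP_i)=\jmath_B$. Given this block, $\rk(\cP)$ has minimum $|B|$. The first formula follows from \eqref{eq:main0}. The same observation applied to \eqref{eq:dt}, which is the duality of~\cite{duality}, turns part~1 of Theorem~\ref{thm:align} into the second formula.

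For part 2, Theorem~\ref{thm:align} gives, for every $A\subseteq U$,
\begin{align*}
I(\tilde Y\wedge\tilde X_A)=|E|\big[H(Y)-\gamma+\hat h_\gamma(A)-\hat h_\gamma(\{0\}\cup A)\big]+o(N\log N).
\end{align*}
We have $\hat h_\gamma(V)=\hat h_\gamma(\{0\}\cup B)+\hat h_\gamma(U\setminus B)$ and $\hat h_\gamma(U)\le\hat h_\gamma(B)+\hat h_\gamma(U\setminus B)$. So the bracket for $A=U$ is at most the bracket for $A=B$. Data processing gives the other direction.
\end{proof}

\section{Conclusion}

For finite-alphabet edge laws with total correlation $O(\log N/N)$, we expressed the entropy of unlabeled networks through a clustering problem with one partition per node. For stable laws, this problem is info-clustering at a threshold fixed by the number of nodes. Away from the critical values, the target's cluster then consists of the features that can be matched to it, and the other features add no information to leading order. These statements concern unlabeled data, so they are consistent with the counterexample in~\cite{duality} for labeled dependent features.

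For laws that are not stable, the links of an optimal pattern are determined up to $o(N\log N)$ nats. We have not shown that a decoder can recover a positive fraction of them. It would also be useful to let the number of networks grow with $N$.

\appendices

\section{Two lemmas on shuffled data}\label{sec:lemmas}

Call a random variable \emph{short} if it takes at most $e^{O(N)}$ values. Patterns and subsets of $[N]$ are short. Inserting or deleting a short variable, on either side of a conditional entropy, changes it by $O(N)$. The first lemma says that choices made by a short variable hardly help compression.

\begin{Lemma}\label{lem:fresh}
Let $\xi$ be short, with any joint distribution with $(Z,\pi)$. Fix $E_0\subseteq E$, and put $\cF:=(\xi,\pi,(Z_V(e))_{e\notin E_0})$.
\begin{enumerate}
\item If the partitions $\cR_e\preceq\cQ_e$ are functions of $\xi$, then
\begin{align}
\EE\sum_{e\in E_0}\log\frac{P_{\cR_e}}{P_{\cQ_e}}(Z_V(e))\le O(N).\label{eq:mono}
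\end{align}
\item If the sets $C_e\subseteq V$ are functions of $\xi$ and $X:=(Z_{C_e}(e))_{e\in E_0}$, then
\begin{align}
H(X|\cF)&\ge\EE\sum_{e\in E_0}-\log P_{C_e}(Z_V(e))-O(N)\label{eq:fresh}\\
&\ge\EE\sum_{e\in E_0}\sum_{i\in C_e}-\log P_i(Z_i(e))-|E_0|\Delta-O(N).\label{eq:fresh2}
\end{align}
\end{enumerate}
\end{Lemma}
\begin{proof}
Fix $C\subseteq V$ and a value $x$ of $\xi$. Using the partitions specified by $x$, put
\begin{align*}
Y_{C,x}:=\prod_{e\in E_0:\,C\in\cQ_e}\frac{\prod_{B\in\cR_e:B\subseteq C}P_B}{P_C}(Z_V(e)).
\end{align*}
The factors are independent with mean at most one. Hence $\EE\log Y_{C,\xi}\le\log\sum_x\EE Y_{C,x}\le O(N)$. Summing over $C$ gives \eqref{eq:mono}.

Given $\pi$ and the entries outside $E_0$, the event $\{\xi=x,X=z\}$ has probability at most $\prod_eP_{C_e(x)}(z_e)$. This bounds the conditional entropy of $(X,\xi)$ from below and gives \eqref{eq:fresh}. For \eqref{eq:fresh2}, apply \eqref{eq:mono} with $\cQ_e=\{V\}$ and with $\cR_e$ consisting of $C_e$, if nonempty, and singletons.
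\end{proof}

We will use the following consequence. Suppose that $X'$ lists, for each $i\in V$, the entries $Z_i(e)$ with $e\in E_0$, in an order determined by $\pi$. Encoding each entry by $P_i$ and using \eqref{eq:fresh2} gives
\begin{align}
I(X'\wedge\cF)\le|E_0|\Delta+O(N).\label{eq:drop}
\end{align}
So deleting $X'$ from the condition of an entropy, whose other arguments are functions of $\cF$, raises the entropy by at most this amount.

The second lemma concerns permutations of whole rows. Its setting is as follows.
\begin{itemize}
\item $D$ and $R$ are disjoint sets with $|D|=n$ and $|R|\ge Ln$, where $L$ is a positive integer.
\item $S$ and the rows $r_v=(r_{v,i}\mid i\in V)$, $v\in D\cup R$, take finitely many values. The rows are exchangeable given $S$. Each coordinate has an old and a new part, $r_{v,i}=(o_{v,i},w_{v,i})$.
\item The bijections $\pi_i:D\to[n]$ and the pattern $\bP$ on $D$ are random. Links are formed with these bijections, and $\tilde r_i(\pi_i(v)):=r_{v,i}$. Write $\tilde r=(\tilde o,\tilde w)$.
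\end{itemize}
With $v\in D$, put
\begin{align*}
\Theta:=nH(r_v|S)-H(r_D|S,r_R),\qquad\Theta':=mn\log n-H(\pi|S,r_{D\cup R}).
\end{align*}

\begin{Lemma}\label{lem:rows}
There are a fixed set $R_0\subseteq R$ and a random pattern $\bQ\succeq\bP$ on $D$ with the following properties. Let $S':=(S,r_{R_0})$, and let $p$ be the conditional law of a row in $D$ given $S'$. Then $\cQ_v$ is a function of $(S',r_v,\cP_v)$, and
\begin{align}
H(G_\bQ|\tilde r,G_\bP,S')&\le\eta,\label{eq:rows1}\\
H(\tilde w|\tilde o,G_\bP,S')&\ge\EE\sum_{v\in D}\sum_{C\in\cQ_v}-\log p(w_{v,C}|o_{v,C})-\eta,\label{eq:rows2}
\end{align}
where $\eta=(m^2+1)\Theta/L+\Theta'+O(n)$ and the last constant depends only on $m$.
\end{Lemma}

\begin{proof}
\emph{Pinning.} Let $g(k)$ be the entropy of a row given $S$ and $k$ other rows. It is non-increasing, and $n[g(0)-g(Ln)]\le\Theta$. So some $k\in\{0,n,\dots,(L-1)n\}$ has $n[g(k)-g(k+n)]\le\Theta/L$. Take $|R_0|=k$. Then
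\begin{align*}
\tau:=nH(r_v|S')-H(r_D|S')\le\Theta/L.
\end{align*}
Note that $\tau$ is the conditional divergence, given $S'$, of the law of $r_D$ from $p^{\otimes n}$. Let $\cQ_v$ minimize
\begin{align*}
\lambda_v(\cQ):=-\log p_\cQ(r_v)+\rk(\cQ)\log n
\end{align*}
over $\cQ\succeq\cP_v$, with a fixed rule for ties. Put $M:=(\tilde r,G_\bP)$. We will show that
\begin{align}
H(M|S')\ge\EE\sum_v\lambda_v(\cQ_v)-(m^2+1)\tau-\Theta'-O(n).\label{eq:rows3}
\end{align}

\emph{Weights for tuples.} A tuple $t\in[n]^V$ \emph{reads} node $\pi_i^{-1}(t_i)$ in coordinate $i$. Let $\cK^t$ partition $V$ according to the node read. Put $\tilde r(t):=(\tilde r_i(t_i))_{i\in V}$ and
\begin{align*}
\omega(t):=n^{1-|\cK^t|}\frac{p(\tilde r(t))}{p_{\cK^t}(\tilde r(t))},\qquad
\Omega:=\sum_{\mathcal T}\prod_{t\in\mathcal T}\omega(t).
\end{align*}
The sum is over all sets $\mathcal T$ of tuples, including the empty set, in which no two tuples read a common node. Indexing tuples by the nodes they read shows that $\Omega$ depends only on $(r_D,S')$.

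If the rows were i.i.d.\ with law $p$, the factors in each product would be independent, with means at most $n^{1-|\cK^t|}$. At most $n^{|\cK|}$ tuples have $\cK^t=\cK$, so the mean of $\Omega$ would be at most $e^{n|\Pi(V)|}$. For the actual rows, the variational formula for divergence~\cite{blm} therefore gives
\begin{align}
\EE\log\Omega\le\tau+O(n).\label{eq:Omega}
\end{align}
Call a set of $n$ tuples \emph{complete} if it uses every position of every coordinate once. In a complete set, each tuple shares a node with at most $m(m-1)$ others. Greedy coloring splits the set into $m^2$ sets of the kind summed in $\Omega$. Hence
\begin{align}
\sum_{\mathcal T\text{ complete}}\ \prod_{t\in\mathcal T}\omega(t)\le\Omega^{m^2}.\label{eq:complete}
\end{align}

\emph{Encoding a posterior sample.} Let $T:=\{(\pi_i(v))_{i\in V}:v\in D\}$ be the true complete set. Together with any one $\pi_i$, the pair $(\tilde r,T)$ determines $(r_D,\pi)$. So
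\begin{align}
H(M,T|S')\ge H(r_D|S')+(m-1)n\log n-\Theta'.\label{eq:MT}
\end{align}
Draw $T'$ from the law of $T$ given $(M,S')$, conditionally independently of everything else. Encode $T'$ given $(r_D,\pi,\bP,S')$ by normalizing the weights in \eqref{eq:complete}. This gives
\begin{align}
H(T|M,S')\le\EE\sum_{t\in T'}-\log\omega(t)+m^2\,\EE\log\Omega.\label{eq:TM}
\end{align}
Let $\cK_v$ put $i$ and $j$ in one block iff $\pi_i(v)$ and $\pi_j(v)$ lie in the same tuple of $T'$. Then $\cK_v\succeq\cP_v$, because $T'$ extends the links in $G_\bP$ almost surely. The pairs $(t,C)$ with $t\in T'$ and $C\in\cK^t$ correspond one-to-one to the pairs $(v,C)$ with $C\in\cK_v$, and under this correspondence $\tilde r(t)_C=r_{v,C}$. Moreover, $(T',M,S')$ has the law of $(T,M,S')$, so $\EE\sum_{t\in T'}-\log p(\tilde r(t))=nH(r_v|S')$. Therefore
\begin{align*}
\EE\sum_{t\in T'}-\log\omega(t)=nH(r_v|S')+(m-1)n\log n-\EE\sum_v\lambda_v(\cK_v).
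\end{align*}
Subtract \eqref{eq:TM} from \eqref{eq:MT}, and use \eqref{eq:Omega} and $\lambda_v(\cK_v)\ge\lambda_v(\cQ_v)$. This proves \eqref{eq:rows3}.

\emph{Conclusion.} Encode the links as in the proof of Theorem~\ref{thm:entropy}, and the data on each link of $\bQ$ by the corresponding marginal of $p$. This gives
\begin{align*}
H(M,G_\bQ|S')&\le\EE\sum_v\lambda_v(\cQ_v)+O(n),\\
H(\tilde o,G_\bP|S')&\le\EE\sum_v\Big[\rk(\cQ_v)\log n-\sum_{C\in\cQ_v}\log p(o_{v,C})\Big]+O(n).
\end{align*}
Comparing these with \eqref{eq:rows3} gives \eqref{eq:rows1} and \eqref{eq:rows2}, respectively.
\end{proof}

\section{Proof of Proposition~\ref{pro:round}}\label{sec:round}

We apply Lemma~\ref{lem:rows} at two scales, one for each end of an edge. Fix an integer $L\geq 2$ and let $N\ge L^6$. In this appendix, constants in $O(\cdot)$ may depend on $(m,c_0,L)$, while $c$ denotes constants depending only on $(m,c_0)$.

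\subsection{Preparation}

Rename the nodes in $(Z,\pi,\bP)$ by an independent uniform permutation. This leaves $\tZ_V$, $G_\bP$ and the law of $(Z,\pi)$ unchanged. A pattern for the renamed nodes can be carried back with the same links and length. We may thus assume that the law of $(Z,\pi,\bP)$ is invariant under renaming the nodes.

Put $n':=\lfloor N/L^6\rfloor$ and $n:=L^4n'$. Choose $L^2-L$ disjoint \emph{classes} $A_1,A_2,\dots$ of $n$ nodes each. The set $R$ of remaining nodes satisfies $Ln\le|R|\le N/L+L^6$. Divide every class into \emph{cells} of $n'$ nodes, and let $R'$ be the union of $L^3$ cells of $A_1$. Let $J$ list the images of $R$ and of every cell under every $\pi_i$. This variable is short.

For $D\subseteq[N]$, let $\pi_i^D:D\to[|D|]$ rank the nodes of $D$ by their positions in network $i$. Then $\pi^D$ is uniform, and it is independent of the pair formed by $Z$ and $\pi|_{[N]\setminus D}$. We use the following notation.
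\begin{itemize}
\item $G[D]$ is the set of links of $\bP$ on $D$, formed with $\pi^D$.
\item $M[D]$ consists of $G[D]$ and the networks induced on $D$, relabeled by $\pi^D$.
\item For $v\notin D$, the row $r_v^D$ has as its $i$-th coordinate the list of the entries $Z_i(uv)$, $u\in D$, in the order $\pi_i^D$.
\end{itemize}
Let $A$ and $D$ be disjoint unions of cells. Given $J$, the variable $M[A\cup D]$ is equivalent to
\begin{align}
\big(M[A],\ \ G[D],\ \ (r_v^A)_{v\in D}\text{ shuffled by }\pi^D,\ \ \text{the relabeled networks on }D\big).\label{eq:split}
\end{align}

Each application of Lemma~\ref{lem:rows} below uses the bijections $\pi^D$ and has two further properties. First, $S$ and all rows are functions of $Z$, $\pi|_{[N]\setminus D}$ and a short variable. Hence $\Theta'=O(N)$. Second, the rows of $D$ list distinct entries on the set $E_0$ of pairs with exactly one end in $D$. The format of the rows is determined by $S$, and $S$ and the other rows depend on the entries on $E_0$ only through a short variable. Bound $\sum_{v\in D}H(r_v|S)$ by encoding each entry with its marginal, and bound the other term of $\Theta$ by \eqref{eq:fresh2}. We get
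\begin{align}
\Theta\le|D|N\Delta+O(N)\le c_0|D|\log N+O(N).\label{eq:Theta}
\end{align}

\subsection{The first end}

Fix a class $A_a$ and put $A:=A_1\cup\dots\cup A_{a-1}$. Apply Lemma~\ref{lem:rows} to $D=A_a$, the set $R$, the variable $S=M[A]$ and the rows $r_v^A$, with empty old parts. Renaming the nodes of $A_a\cup R$ among themselves fixes $S$ and permutes the rows, so the rows are exchangeable given $S$. We obtain $R_0\subseteq R$ and a pattern $\bQ^a$ on $A_a$. By \eqref{eq:Theta}, the error is at most
\begin{align*}
\eta_1:=cn\log N/L+O(N).
\end{align*}

For nonempty $C\subseteq V$, let $F^C:=\{v\in A_a:C\in\cQ_v^a\}$. For $D\subseteq A$, put
\begin{align*}
S[D]:=\big(M[D],(r_v^D)_{v\in R_0}\big),\qquad W^C[D]:=(r^D_{v,C})_{v\in F^C}.
\end{align*}
Here and below, the nodes of $F^C$ are listed in the order of their positions in one fixed network of $C$. Thus reading $W^C[D]$ requires the links of $\bQ^a$, but not the names of these nodes.

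The variable $S'$ of the lemma is $S[A]$. Encoding the rows of $W^C[A]$ separately by $p_C$ shows that the expectation in \eqref{eq:rows2} is at least $\sum_CH(W^C[A]\,|\,S[A],F^C)$. Also, naming the node of each link recovers $\pi^{A_a}$ from $G[A_a]$, so
\begin{align*}
H(G[A_a]\,|\,M[A])\ge mn\log n-\EE\sum_{v\in A_a}|\cP_v|\log n-O(N).
\end{align*}
Apply the chain rule to \eqref{eq:split}, using \eqref{eq:rows2} for the third component and \eqref{eq:fresh} for the fourth. Since $\log n=\log N-O(1)$,
\begin{align}
H(M[A\cup A_a])-H(M[A])\ge{}&\EE\sum_{v\in A_a}\rk(\cP_v)\log N+\binom n2H(Z_V)\notag\\
&+\sum_CH(W^C[A]\,|\,S[A],F^C)-\eta_1-O(N).\label{eq:first}
\end{align}

\subsection{The second end}

Fix $a\ge2$ and $C$, and write $F$ and $W$ for $F^C$ and $W^C$. Let $b_1,b_2,\dots$ be the cells of $A':=A\setminus R'$. We will construct a pattern $\bQ^{a,C}$ on $A$ such that
\begin{align}
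H(W[A]\,|\,S[A],F)\ge\EE\sum_{u\in A}\sum_{v\in F}\sum_{B\in\cQ_u^{a,C}}-\log P_{B\cap C}(Z_V(uv))-\frac{cN\log N}{L^3}-O(N),\label{eq:second}
\end{align}
where $P_\emptyset:=1$.

Given $J$, the variable $W[A]$ is equivalent to $(W[b_1],W[b_2],\dots,W[R'])$. For $u\in R'$, put $\cQ_u^{a,C}:=\{V\}$. By \eqref{eq:fresh}, the last component, conditioned on all the others, supplies the terms with $u\in R'$ in \eqref{eq:second}.

In the joint entropy of the other components, replace the condition $S[A]$ by $S[A']$. Up to $J$, this deletes $G[R']$ and the entries on at most $N|R'|$ pairs. By \eqref{eq:drop}, the entropy rises by at most
\begin{align*}
|R'|(m\log N+N\Delta)+O(N)\le cN\log N/L^3+O(N).
\end{align*}
It remains to bound from below, for each $b=b_j$, the term
\begin{align}
H\big(W[b]\,\big|\,S[A'],F,W[b_1],\dots,W[b_{j-1}]\big).\label{eq:term}
\end{align}

Put $S_b:=(S[A'\setminus b],F,W[b_1],\dots,W[b_{j-1}])$. For $u\in b\cup R'$, define rows by
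\begin{align*}
o_{u,i}:=\big(r_{u,i}^{A'\setminus b},(Z_i(uv))_{v\in R_0}\big),\qquad
w_{u,i}:=\begin{cases}(Z_i(uv))_{v\in F}&i\in C,\\ \text{empty}&i\notin C.\end{cases}
\end{align*}
By Lemma~\ref{lem:rows}, $F$ is a function of $S[A]$ and $(r_v^A,\cP_v)_{v\in A_a}$. None of these changes when nodes within $A$ are renamed. So renaming within $b\cup R'$ fixes $S_b$ and permutes the rows just defined, and these rows are exchangeable given $S_b$.

Apply Lemma~\ref{lem:rows} with $(b,R',S_b,L^3)$ in place of $(D,R,S,L)$. It gives an enlarged condition $S_b'$, a conditional law $p$, and a pattern on $b$, which we take as $\bQ^{a,C}$ there. The error is at most
\begin{align*}
\eta_2:=cn'\log N/L^3+O(N).
\end{align*}
Here $\tilde w$ is $W[b]$. By \eqref{eq:split}, the condition in \eqref{eq:term} is determined by $(S_b,\tilde o,G[b],J)$ and the relabeled networks on $b$. Delete the latter by \eqref{eq:drop}, and then use \eqref{eq:rows2}. This bounds \eqref{eq:term} from below by
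\begin{align*}
\sum_{B\subseteq V}\EE\sum_{u\in b:\,B\in\cQ_u^{a,C}}-\log p(w_{u,B}|o_{u,B})-\eta_2-(n')^2\Delta-O(N).
\end{align*}

Now use Lemma~\ref{lem:fresh} with $E_0$ the set of pairs between $b$ and $A_a$, and with $\xi=(\bP,F,\bQ^{a,C})$. Both $S_b'$ and the old parts $o_u$ are functions of $\cF$. For each fixed $B$, the inner sum is therefore a code length, given $\cF$, for the entries $Z_{B\cap C}(uv)$ with $u\in b$, $B\in\cQ_u^{a,C}$ and $v\in F$. By Gibbs' inequality and \eqref{eq:fresh}, its mean is at least
\begin{align*}
\EE\sum_{u\in b:\,B\in\cQ_u^{a,C}}\ \sum_{v\in F}-\log P_{B\cap C}(Z_V(uv))-O(N).
\end{align*}
Summing over $B$ and over the at most $N/n'$ cells proves \eqref{eq:second}.

\subsection{Combining the patterns}

Let $\cQ_v$ be the finest common coarsening of $\cP_v$ and all the partitions $\cQ_v^a$ and $\cQ_v^{a,C}$ defined at $v$. There are at most $2^mL^2$ pairs $(a,C)$, so the collection of all these patterns is short.

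To prove \eqref{eq:r1}, start from $(\tZ_V,G_\bP)$ and reveal the following in turn.
\begin{enumerate}
\item Reveal $J$, all the sets $F^C$ for all classes, and $\pi|_{R\cup R'}$. The entropy is at most $cN\log N/L+O(N)$.
\item Reveal the links of each $\bQ^a$. The corresponding condition in \eqref{eq:rows1} is now known, so each costs at most $\eta_1$.
\item Reveal the links of each $\bQ^{a,C}$ on each cell outside $R'$. The links of $\bQ^a$ make the new parts of the rows readable, so the condition in \eqref{eq:rows1} is again known. Each costs at most $\eta_2$.
\end{enumerate}
Merging links that share a position gives $G_\bQ$. Hence
\begin{align}
H(G_\bQ|\tZ_V,G_\bP)\le cN\log N/L+O(N).\label{eq:end1}
\end{align}

To prove \eqref{eq:r2}, consider a pair $uv$ with $v\in A_a$ and $u$ in an earlier class. Let $\cR_{uv}$ consist of the nonempty sets $B\cap C$ with $C\in\cQ_v^a$ and $B\in\cQ_u^{a,C}$. For every other pair $e$, let $\cR_e$ be the partition into singletons. In both cases $\cR_e\preceq\cQ_e$.

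Sum \eqref{eq:first} over $a$ and substitute \eqref{eq:second}; for $a=1$ the variables $W^C[A]$ are empty. Then add the entries on pairs meeting $R$, using \eqref{eq:fresh}. The omitted rank terms of $R$ total at most $m|R|\log N$. At most $N(|R|+n)$ pairs meet $R$ or lie inside a class, and each contributes $H(Z_V)=\EE[-\log P_{\cR_e}(Z_V(e))]-\Delta$. Therefore
\begin{align}
H(\tZ_V,G_\bP)\ge\EE\Big[\sum_{e\in E}-\log P_{\cR_e}(Z_V(e))+\rk(\bP)\log N\Big]-\frac{cN\log N}{L}-O(N).\label{eq:end2}
\end{align}
By \eqref{eq:mono}, the sum over $e$ has mean at least $\EE\ell_0(\bQ)-O(N)$. Choose $L>2c/\delta$ and then $N$ large. Then \eqref{eq:end1} and \eqref{eq:end2} give \eqref{eq:r1} and \eqref{eq:r2}.\hfill$\square$

\section{Proof of Proposition~\ref{pro:overlap}}\label{sec:overlap}

Put $\phi_\cP:=\min\{P/P_\cP,N^{1/4}\}$ and $\zeta:=(\imath_*-\frac14\log N)^+$. On the support of $P$ we have $\log\phi_\cP\ge\imath_\cP-\zeta$. Since $\zeta\le4\imath_*^2/\log N$, stability gives
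\begin{align}
|E|\,\EE\zeta(Z_V)=o(N\log N).\label{eq:zeta}
\end{align}
Under the law $P_\cP$, the function $\psi_\cP:=\phi_\cP-1$ has three properties.
\begin{enumerate}
\item Its conditional mean given any one block lies in $[-1,0]$, because that of $P/P_\cP$ is one.
\item Its mean has absolute value at most $\beta:=P(\imath_*>\frac14\log N)$, and $\beta=o(1/N)$.
\item Its second moment is at most $\varepsilon^2:=4N^{1/4}\Delta$. Indeed, $\psi_\cP^2\le4N^{1/4}(\sqrt{P/P_\cP}-1)^2$, and $\sum(\sqrt P-\sqrt{P_\cP})^2\le D(P\|P_\cP)\le\Delta$.
\end{enumerate}

Let $Z'_i(e):=\tZ_i(\pi_i'(e))$, so that $Z'$ has the law of $Z$. For a fixed tuple $s=(s_i)_{i\in V}$ of permutations, put $Z_i^s(e):=Z'_i(s_i(e))$. Let $\cK^s_v$ partition $V$ by the value of $s_i(v)$, and let $\cR_e^s$ partition $V$ by the unordered pair $s_i(e)$. We claim that, uniformly in $s$,
\begin{align}
\EE\Big[\prod_{e'\in E}e^{-\zeta(Z'_V(e'))}\prod_{e\in E}\phi_{\cR_e^s}(Z^s_V(e))\Big]\le e^{o(N)}.\label{eq:loop}
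\end{align}
The proof is an expansion in the style of the loop series~\cite{loop}.

Form a simple bipartite graph on two copies of $E$. Join $e$ to $e'$ by an arc if $C=\{i:s_i(e)=e'\}$ is nonempty, and let this arc carry $Z'_C(e')$. The arcs at a vertex $x$ define a partition $\cP_x$ of $V$, and all degrees are at most $m$. Let $\nu$ be the law under which the arcs are independent with laws $P_C$. The actual law has density $\prod_{e'}(P/P_{\cP_{e'}})$ with respect to $\nu$. So the left side of \eqref{eq:loop} is at most $\EE_\nu\prod_x(1+\psi_x)$, where $\psi_x$ is $\psi_{\cP_x}$ evaluated on the arcs at $x$. Expanding the product and factoring over connected components bounds this by
\begin{align*}
\exp\sum_{\mathcal X\text{ nonempty, connected}}\Big|\EE_\nu\prod_{x\in\mathcal X}\psi_x\Big|.
\end{align*}
A term with $|\mathcal X|\le2$ is at most $\beta$ by the first two properties, since two adjacent vertices share exactly one arc. Every arc occurs in at most two factors, so the generalized H\"older inequality~\cite{finner} bounds any term by $\prod_{x\in\mathcal X}\|\psi_x\|_2\le\varepsilon^{|\mathcal X|}$. At most $(em)^k$ connected sets of size $k$ contain a given vertex. The exponent is thus $O(N^2(\beta+\varepsilon^3))=o(N)$, which proves \eqref{eq:loop}.

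Now define
\begin{align*}
q(s):=N^{-\sum_v|\cK_v^s|}\prod_{e\in E}\phi_{\cR_e^s}(Z_V^s(e)).
\end{align*}
At most $N^{\sum_v|\cK_v|}$ tuples $s$ have a given pattern $(\cK_v)$, and there are $e^{O(N)}$ patterns. Jensen's inequality with \eqref{eq:zeta} and \eqref{eq:loop} gives $\EE\log\sum_sq(s)\le o(N\log N)$.

Encode $\sigma$ given $(\tZ_V,\pi')$ by normalizing $q$. Since $Z^\sigma=Z$,
\begin{align*}
H(\pi|\tZ_V)=H(\sigma|\tZ_V,\pi')\le\EE\Big[\sum_v|\cK_v|\log N-\sum_e\imath_{\cR_e^\sigma}(Z_V(e))\Big]+o(N\log N).
\end{align*}
We have $\cR_e^\sigma=\cK_e$ unless some $\sigma_j^{-1}\sigma_i$ exchanges the two ends of $e$. There are at most $m^2N$ such pairs. By the Cauchy--Schwarz inequality, replacing $\cR_e^\sigma$ by $\cK_e$ changes the expectation by at most $2(m^2N|E|\,\EE\imath_*^2)^{1/2}=o(N\log N)$. Finally,
\begin{align*}
H(\tZ_V)=|E|H(Z_V)+m\log N!-H(\pi|\tZ_V)\ge\EE\ell(\bK)-o(N\log N),
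\end{align*}
as required.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{cluster} C.~Chan, A.~Al-Bashabsheh, Q.~Zhou, T.~Kaced and T.~Liu, ``Info-clustering: A mathematical theory for data clustering,'' arXiv:1605.01233, 2016.
\bibitem{mmi} C.~Chan, A.~Al-Bashabsheh, J.~B. Ebrahimi, T.~Kaced and T.~Liu, ``Multivariate mutual information inspired by secret-key agreement,'' \emph{Proc. IEEE}, vol.~103, 2015.
\bibitem{duality} C.~Chan, A.~Al-Bashabsheh, Q.~Zhou and T.~Liu, ``Duality between feature selection and data clustering,'' arXiv:1609.08312, 2016.
\bibitem{sge} F.~Shirani, S.~Garg and E.~Erkip, ``A concentration of measure approach to database de-anonymization,'' arXiv:1901.07655, 2019.
\bibitem{wanghu} R.~Wang and J.~Hu, ``Shared information governs multi-view planted matching,'' arXiv:2611.32892, 2026.
\bibitem{wxy} Y.~Wu, J.~Xu and S.~H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
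\bibitem{dingdu} J.~Ding and H.~Du, ``Matching recovery threshold for correlated random graphs,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{du} H.~Du, ``Optimal recovery of correlated Erd\H{o}s--R\'enyi graphs,'' arXiv:2502.12077, 2025.
\bibitem{vm} L.~Vassaux and L.~Massouli\'e, ``The feasibility of multi-graph alignment: A Bayesian approach,'' arXiv:2502.17142, 2025.
\bibitem{ah1} T.~Ameen and B.~Hajek, ``Aligning multiple inhomogeneous random graphs: Fundamental limits of exact recovery,'' arXiv:2405.12293, 2024.
\bibitem{ah2} T.~Ameen and B.~Hajek, ``Converse bounds for multiple graph alignment and correlation detection based on last matching,'' arXiv:2608.14450, 2026.
\bibitem{eg} B.~Even and L.~Ganassali, ``Statistical-computational gap in multiple Gaussian graph alignment,'' arXiv:2512.00610, 2025.
\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
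\bibitem{ckpz} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins and L.~Zdeborov\'a, ``Information-theoretic thresholds from the cavity method,'' \emph{Adv. Math.}, vol.~333, 2018.
\bibitem{janson} S.~Janson, ``Large deviations for sums of partly dependent random variables,'' \emph{Random Structures Algorithms}, vol.~24, 2004.
\bibitem{tao} T.~Tao, ``Szemer\'edi's regularity lemma revisited,'' \emph{Contrib. Discrete Math.}, vol.~1, 2006.
\bibitem{narayanan} H.~Narayanan, ``The principal lattice of partitions of a submodular function,'' \emph{Linear Algebra Appl.}, vol.~144, 1991.
\bibitem{er} P.~Erd\H{o}s and A.~R\'enyi, ``On the evolution of random graphs,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~5, 1960.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{loop} M.~Chertkov and V.~Y. Chernyak, ``Loop series for discrete statistical models on graphs,'' \emph{J. Stat. Mech.}, P06009, 2006.
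\bibitem{finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, 1992.
\end{thebibliography}

\end{document}
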